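# Permissive planning: a shorter proof of single-schema tractability

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of DeJong and Bennett on permissive planning concerns their algorithm SSPP. It assumes honest and fair explanation-based learning and conformable schema application. It asserts that, after polynomially many problems and with high probability, SSPP either adopts an approximately adequate schema or justifiably refuses to adopt one. We give a short, self-contained proof under these assumptions. The published argument first shows that the learner produces its full quota of candidate schemata. We eliminate that step, together with its concentration bound and quadratic inequality.

The printed algorithm needs two small repairs, and we show by example that the theorem fails without them. One enlarges the test sample when the reward range exceeds 4. The other moves a comparison that matters only for negative thresholds. We prove the full theorem for the repaired algorithm. When the range is at most 4 and the threshold is nonnegative, this is the printed algorithm.

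*Keywords:* Permissive planning; Explanation-based learning; Sample complexity; Planning bias

## 1. Introduction

Our aim is to explain as briefly as possible why permissive planning is tractable. A permissive planner keeps its imperfect domain theory and searches for a general plan, or *schema*, that works in the real world anyway. The central guarantee is Theorem 13 of DeJong and Bennett [3]: the number of problems this search consumes is polynomial and does not depend on how many schemata there are.

Consider a cook who asks around for a dependable recipe. She has time to ask $K$ people and ingredients to try $M$ recipes. Only a fraction $\rho$ of the people have anything to suggest. One could analyze her search by first proving that she very probably collects $M$ suggestions, and then that a good recipe is among them. But she has no need of $M$ suggestions. It is enough that a good recipe turns up among the first $K$ people, and also among the first $M$ suggestions she would get by asking indefinitely. Each requirement fails only through an unbroken run of misses, whose probability can be written down at once. This observation is our simplification.

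Earlier work falls into three groups. The first and closest is permissive planning itself [2,3]. The journal proof [3] is the only proof of this theorem about SSPP that we know, and it is our point of comparison. We retain its ideas that an adequate schema applies to many problems and can be learned from any of them. We also retain its use of Chebyshev's inequality for testing and its geometric bound for missing a schema among $M$ candidates.

The second group is confidence amplification in PAC learning. Rerunning a learner and testing its hypotheses on fresh examples is a standard technique, used for instance by Haussler, Kearns, Littlestone and Warmuth [7].

The third is the study of bandits with infinitely many arms. Goschin, Weinstein, Littman and Chastain [6] seek a candidate whose value exceeds a threshold, with applications to planning. Roy Chaudhuri and Kalyanakrishnan [10] and Aziz, Anderton, Kaufmann and Aslam [1] sample enough arms to include a good one and then select among them. Gong and Sellke [5] improve the dependence on the confidence parameter. These papers analyze other algorithms and start from a reservoir containing a fraction of good arms. For SSPP that fraction must be derived, and two separate budgets must be respected. We use none of their results.

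Section 2 fixes the model. Section 3 explains the two repairs. Section 4 states the tractability theorem and two consequences. All proofs are in Appendix A.

## 2. A model of single-schema planning

### 2.1. Adequacy

Planning problems are drawn independently from a fixed, unknown distribution $D$. A schema *ISolves* a problem if it yields a plan that achieves the goal according to the domain theory. It *ESolves* the problem if that plan achieves the goal when executed. Fix rewards $\gamma\le\beta\le0<\alpha$.

**Definition 1.** The *score* of a schema $S$ on a problem is $\alpha$ if $S$ ISolves and ESolves it, $\beta$ if $S$ does not ISolve it, and $\gamma$ otherwise. The *adequacy* $A(S)$ is the expected score under $D$.

The user supplies a threshold $T_a\in(\beta,\alpha)$ and parameters $\varepsilon,\delta\in(0,1)$. The learner answers with a schema from a *bias space* $\mathcal B$, defined below, or with the refusal symbol $\Lambda$.

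**Definition 2.** An answer $S\in\mathcal B$ is *correct* if $A(S)\ge T_a-\varepsilon$. The answer $\Lambda$ is *correct* if no schema in $\mathcal B$ has adequacy at least $T_a+\varepsilon$.

A correct answer meets all three requirements of restricted permissive planning [3, Definition 5]. If some schema reaches $T_a+\varepsilon$, a schema must be adopted. If none reaches $T_a-\varepsilon$, the learner must refuse. In every case an adopted schema reaches $T_a-\varepsilon$.

### 2.2. Explanation-based learning

Explanation-based learning (EBL) is described in words in [3, Sections 7.1.3–7.1.4], following the proof-tree account of [4,9]. We make the description explicit as follows.

**Definition 3.** An *explanation* of a problem $P$ is a finite proof tree, in the domain theory, showing that some plan achieves the goal of $P$ from its initial state. A *schema* is a proof tree of this kind that may contain variables and unproved leaves. Its root is its goal pattern, and its unproved leaves are its preconditions. A schema *generalizes* an explanation if deleting the subproofs of some nodes of the explanation leaves a substitution instance of the schema.

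To ISolve $P$ with a schema, the planner instantiates the variables and proves the preconditions from the initial state, possibly using auxiliary actions. This completes a proof for the resulting plan. Application is *conformable*: the instantiated goal pattern is the goal of $P$, with no surplus part.

A schema is *honest* if its stated applicability is no narrower than its body warrants. We use only that this is a property of the schema itself. Let $\mathcal E(P)$ be the set of honest schemata that generalize some explanation of $P$. These are the schemata that $P$ *illustrates*. The bias space is $\mathcal B=\bigcup_P\mathcal E(P)$, and it may be infinite.

The EBL system is a resource-bounded procedure $L$ with $L(P)\in\mathcal E(P)\cup\{\Lambda\}$, using fresh randomness on each call. It is *fair*: there are given constants $\rho,p_{\min}\in(0,1]$ such that, for $P\sim D$ and every $S\in\mathcal B$,

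$$
\Pr[L(P)\ne\Lambda]=\rho,\qquad
\Pr[L(P)=S]\ge\rho\,p_{\min}\Pr[S\in\mathcal E(P)]. \tag{1}
$$

In [3, Section 7.1.4], a call succeeds with probability $\rho$, and a successful call returns each illustrated schema with probability at least $p_{\min}$. That implies (1). So does the alternative reading in which $\rho$ is an average over problems and $p_{\min}$ bounds an unconditional probability.

Throughout we write

$$
\Theta=\frac{T_a-\beta}{\alpha-\beta},\qquad q=p_{\min}\Theta,\qquad w=\alpha-\gamma .
$$

A learner is *tractable* if it always halts, answers correctly with probability at least $1-\delta$, and draws a number of problems bounded independently of $\mathcal B$ by a polynomial in $1/\Theta$, $w$, $1/\rho$, $1/p_{\min}$, $1/\varepsilon$ and $1/\delta$. The parameter list in [3] names $\rho$, but the bound there also depends on $1/\rho$.

### 2.3. The algorithm

**Algorithm SSPP**, with positive integer budgets $M,K,N$.

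> Repeat the following *round* until $K$ rounds are complete or $M$ schemata have been tested:
>
> 1. Draw a problem $P$ and set $S=L(P)$.
> 2. If $S\ne\Lambda$, test $S$: compute its average score $\hat A$ on $N$ fresh problems, and exit with $S$ if $\hat A>T_a$.
>
> If the loop ends without an answer, exit with $\Lambda$.

The budgets in [3] are

$$
M_0=\max\left(3,\left\lceil\frac{\ln(6/\delta)}q\right\rceil\right),\quad
K_0=\left\lceil\frac{\delta\rho M_0+3+\sqrt{6\delta\rho M_0+9}}{\delta\rho^2}\right\rceil,\quad
N_0=\left\lceil\frac{2M_0w}{\varepsilon^2\delta}\right\rceil .
$$

The printed expression for $M_0$ has unbalanced parentheses, so we have taken the value used in the accompanying proof. Everything below also holds for the other natural reading, $M_0=\lceil3\ln(6/\delta)/q\rceil$.

## 3. The printed algorithm needs two repairs

The choice of $N_0$ rests on inequality (A.3) of [3], which bounds the variance of a score by $w$. The variance can be as large as $w^2/4$. We therefore use the test size

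$$
N_1=\max\left(N_0,\left\lceil\frac{M_0w^2}{2\varepsilon^2\delta}\right\rceil\right),
$$

which equals $N_0$ whenever $w\le4$.

The printed code also makes the threshold comparison when $L$ returns $\Lambda$, using a default score of zero. If $T_a<0$, one failed call to $L$ then causes an immediate refusal. The algorithm in Section 2.3 compares only after a test. The two versions behave identically when $T_a\ge0$.

Neither defect can be overcome by a better analysis.

**Theorem 4.** *With budgets $M_0$ and $K_0$, SSPP errs with probability greater than $\delta$ on some instances if either (a) the test size is $N_0$, or (b) a default score of zero is compared with $T_a$ after a failed call to $L$.*

The proof of tractability does not depend on this theorem.

## 4. With the repairs, SSPP is tractable

### 4.1. Single-schema planning

We need one fact about EBL. It corresponds to Lemma 10 of [3], and we prove it by carrying out the idea sketched there.

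**Lemma 5.** *Under conformable application, if $S\in\mathcal B$ ISolves $P$, then $S\in\mathcal E(P)$.*

The rest of the argument makes no reference to proof trees. It therefore applies to any other formalization of EBL that satisfies Lemma 5 and (1).

**Theorem 6.** *In the model of Section 2, suppose that*

$$
M\ge\frac{\ln(4/\delta)}q,\qquad K\ge\frac M\rho,\qquad N\ge\frac{Mw^2}{2\varepsilon^2\delta}. \tag{2}
$$

*Then SSPP, as given in Section 2.3, draws at most $K+MN$ problems and answers correctly with probability at least $1-\delta$. In particular, it is tractable with budgets $M_0,K_0,N_1$.*

Informally, a good schema is produced by at least a fraction $\rho q$ of all rounds, and hence by at least a fraction $q$ of the rounds that produce anything. It is therefore likely to arrive before either budget runs out. If the tests are accurate, nothing else can go wrong.

The proof in [3] also establishes that $K$ rounds produce $M$ schemata with probability at least $1-\delta/6$. That statement can be false under (2). For $\rho=1/2$ and $K=2M$, the chance of falling short tends to $1/2$ as $M$ grows, yet Theorem 6 applies.

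### 4.2. Two consequences

Filling the quota has a cost: $K_0\ge6/(\delta\rho^2)$, however accurately the tests are analyzed. Once the quota is dropped, a sharper test bound improves the whole algorithm.

**Corollary 7.** *In Theorem 6, the condition on $N$ may be replaced by $N\ge w^2\ln(4M/\delta)/(2\varepsilon^2)$. With the smallest permitted budgets and the other parameters fixed, SSPP then draws $O(\log^2(1/\delta))$ problems as $\delta\to0$.*

This is the dependence on $\delta$ familiar from two-phase bandit algorithms [1,10].

We also recover the result for DB1 planners, which hold at most one schema for each of $C$ recognizable problem classes [3, Theorem 15]. As there, we run one copy of SSPP per class.

**Corollary 8.** *Suppose each of $C$ classes has probability at least $p_{lb}>0$, and the model of Section 2 holds within each class. Then correct answers for all classes can be found, with probability at least $1-\delta$, from a number of problems polynomial in $C$, $1/p_{lb}$ and the single-class parameters, and independent of the bias space.*

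## 5. Summary and conclusions

After two repairs, the tractability of SSPP follows from one lemma about EBL and one union bound. The published proof uses four lemmas, treats false positives and three kinds of false negative, and applies Chebyshev's inequality both to the scores and to the number of candidates. The present proof replaces three of the lemmas by a single inequality and handles both kinds of testing error together. It never estimates the number of candidates, and so it shows that $\lceil M/\rho\rceil$ rounds suffice.

The limits of the model remain. In particular, $p_{\min}>0$ allows each problem to illustrate only finitely many schemata in the setting of [3]. Like the original theorem, ours does not address continuously parameterized families of schemata.

## Appendix A. Proofs of lemmas and theorems

**Theorem 4.** *With budgets $M_0$ and $K_0$, SSPP errs with probability greater than $\delta$ on some instances if either (a) the test size is $N_0$, or (b) a default score of zero is compared with $T_a$ after a failed call to $L$.*

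**Proof.** Take a domain with one goal and one precondition-free operator believed to achieve it. The only schema $S$ applies this operator and ISolves every problem. Real success depends on a feature of the problem that the theory ignores. Set $p_{\min}=1$, $\varepsilon=1/2$ and $\delta=1/10$.

(a) For an integer $a\ge3$, let $\alpha=a$, $\beta=\gamma=0$, $T_a=a/2$ and $\rho=1$. Let $S$ ESolve a problem with probability $1/2-1/a$. Then $A(S)=T_a-1$, so adopting $S$ is incorrect. Since $\Theta=1/2$, the budget $M_0$ does not depend on $a$, and $N_0=80M_0a$.

The first test adopts $S$ if its binomial count of successes exceeds $N_0/2$. This cutoff is only the constant $80M_0$ above the mean, while the standard deviation tends to infinity with $a$. By the central limit theorem for uniformly bounded summands, the first test adopts $S$ with probability tending to $1/2>\delta$.

(b) Let $\alpha=1$, $\beta=\gamma=-3$, $T_a=-1$ and $\rho=1/2$, and let $S$ ESolve every problem. Refusal is incorrect because $A(S)=1$. With probability $1/2$ the first call to $L$ fails, and since $0>T_a$ the algorithm exits with $\Lambda$. □

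**Lemma 5.** *Under conformable application, if $S\in\mathcal B$ ISolves $P$, then $S\in\mathcal E(P)$.*

**Proof.** Take the instance of $S$ used on $P$, and attach to each precondition the proof supplied by the planner. By conformability the root is the goal of $P$, so the resulting tree is an explanation of $P$. Deleting the attached proofs restores the instance, so $S$ generalizes this explanation. Finally, $S$ is honest because it belongs to $\mathcal B$. □

**Theorem 6.** *In the model of Section 2, if (2) holds, SSPP draws at most $K+MN$ problems and answers correctly with probability at least $1-\delta$. In particular, it is tractable with budgets $M_0,K_0,N_1$.*

**Proof.** There are at most $K$ rounds and $M$ tests, which gives the sample bound. The budgets $M_0,K_0,N_1$ satisfy (2), are polynomially bounded, and do not depend on $\mathcal B$. It remains to prove correctness.

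If some schema in $\mathcal B$ has adequacy at least $T_a+\varepsilon$, fix one and call it $S^*$. It scores at most $\alpha$ on problems it ISolves and exactly $\beta$ on the others, so

$$
T_a\le A(S^*)\le\beta+(\alpha-\beta)\Pr[S^*\text{ ISolves }P].
$$

The last probability is thus at least $\Theta$. By Lemma 5 and (1), a round produces $S^*$ with probability at least $\rho q$.

Imagine the rounds continuing forever, ignoring all exits. They are independent and identically distributed, and SSPP executes an initial segment of them. Call a round *productive* if it yields a schema. Discarding the other rounds is rejection sampling: the successive productive rounds are independent, each distributed as a round conditioned on being productive. Each therefore yields $S^*$, when it exists, with probability at least $q$.

Consider three events, taking the last two to be empty if there is no $S^*$.

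1. *One of the first $M$ productive rounds has $|\hat A-A(S)|\ge\varepsilon$.* Scores lie within $w/2$ of $(\alpha+\gamma)/2$, so their variance is at most $w^2/4$. Given $S$, the estimate $\hat A$ has mean $A(S)$ and variance at most $w^2/(4N)$. By Chebyshev's inequality, summed over the $M$ tests, the event has probability at most $Mw^2/(4N\varepsilon^2)\le\delta/2$.

2. *None of the first $M$ productive rounds yields $S^*$.* This has probability at most $(1-q)^M\le e^{-qM}\le\delta/4$.

3. *None of the first $K$ rounds yields $S^*$.* This has probability at most $(1-\rho q)^K\le e^{-qM}\le\delta/4$.

With probability at least $1-\delta$ none of these events occurs. Any adopted schema then satisfies $A(S)>\hat A-\varepsilon>T_a-\varepsilon$. If $S^*$ exists, its first appearance falls within both budgets, and its test gives $\hat A>A(S^*)-\varepsilon\ge T_a$. So SSPP adopts a schema in that round or earlier, and does not refuse. The answer is therefore correct. □

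**Corollary 7.** *In Theorem 6, the condition on $N$ may be replaced by $N\ge w^2\ln(4M/\delta)/(2\varepsilon^2)$. The smallest permitted budgets then use $O(\log^2(1/\delta))$ problems, with the other parameters fixed.*

**Proof.** Hoeffding's inequality [8] states that an average of $N$ independent variables, each confined to an interval of length $w$, differs from its expectation by at least $\varepsilon$ with probability at most $2e^{-2N\varepsilon^2/w^2}$. Event 1 above therefore has probability at most $2Me^{-2N\varepsilon^2/w^2}\le\delta/2$. The rest of the proof is unchanged. The smallest permitted $M$, $K$ and $N$ are each $O(\log(1/\delta))$. □

**Corollary 8.** *Suppose each of $C$ classes has probability at least $p_{lb}>0$, and the model of Section 2 holds within each class. Then polynomially many problems, independently of the bias space, suffice to answer correctly for all classes with probability at least $1-\delta$.*

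**Proof.** Run one copy of SSPP per class, with the budgets of Theorem 6 for confidence parameter $\delta/(2C)$. Send each problem to the copy for its class. Each copy sees independent draws from its class distribution. If all run to completion, the probability that any errs is at most $\delta/2$.

Let $n$ be the largest of their sample bounds. The expected wait for $n$ problems of a given class is at most $n/p_{lb}$, so the expected wait for all copies to finish is at most $Cn/p_{lb}$. Stop after $\lceil2Cn/(\delta p_{lb})\rceil$ problems and answer $\Lambda$ for any unfinished class. By Markov's inequality, this interrupts some copy with probability at most $\delta/2$. The total error probability is at most $\delta$. □
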